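\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{Sequential Change Detection through Universal Codes with Limited Training and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malik and Bansal combined a universal code with a training sequence to detect a change between two unknown memoryless sources with nearly optimal delay. We allow any stationary source before the change and any stationary ergodic source after it, and find the minimax delay exponent for every amount of training and memory. Let $\gamma$ be the required mean time to false alarm. Suppose that the test reads $n_0$ training symbols and retains $R$ bits, where $\min\{R,n_0/\gamma\}=\gamma^\sigma$. For post-change entropy rate at most $H$ and divergence rate at least $D$, the minimax delay is $\gamma^{1+o(1)}$ if $\sigma\le0$, $\gamma^{(H-\sigma D)/(H+D)+o(1)}$ if $0<\sigma\le H/D$, and $(1+o(1))\log\gamma/D$ if $\sigma>H/D$. One test attains all three values without knowing $H$ or $D$.
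\end{abstract}

\section{Introduction}
A sequential change detector should react quickly when the law of its observations changes, and should seldom react otherwise. When both laws are known, Page's CUSUM test \cite{page} has the asymptotically least delay $\log\gamma/D$, where $\gamma$ is the mean time to false alarm and $D$ is the divergence rate \cite{lorden,bansal86,lai}.

Jacob and Bansal \cite{jacob} replaced the post-change likelihood by a universal code. Malik and Bansal \cite{malik} also estimated the pre-change law from a training sequence, and came within a factor $1+\kappa$ of the optimal delay for memoryless sources. Gulaguli, Singh and Bansal \cite{gulaguli} extended this to Markov sources. First-order optimal tests for independent data with both laws unknown were recently given in \cite{saha,bhatt}, and \cite{saha} also treats a two-state Markov chain. Kernel tests for mixing processes appear in \cite{chen}. These false alarm guarantees all rest on independence, a model or a mixing assumption. The related problem of locating a change in a recorded sequence is studied in \cite{ryabko,johnson}.

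In this paper, false alarms are controlled for every stationary source, and we ask what delay a given budget can buy. A test reads $n_0$ training symbols and keeps $R$ bits about them. We show that the two resources matter only through
\begin{equation}
M=\min\{R,n_0/\gamma\},\qquad \sigma=\liminf_{\gamma\to\infty}\frac{\log M}{\log\gamma}.
\label{eq:sigma}
\end{equation}
Over pairs of sources with post-change entropy rate at most $H$ and divergence rate at least $D$, the minimax delay is $\gamma^{\beta+o(1)}$, where
\begin{equation}
\beta=\begin{cases}1,&\sigma\le0,\\[1mm] \dfrac{(H-\sigma D)^+}{H+D},&\sigma>0.\end{cases}
\label{eq:beta}
\end{equation}
For $\sigma>H/D$ it is $(1+o(1))\log\gamma/D$. This is Theorem~\ref{th:main}. Delay here means any fixed quantile of the worst-case delay. The upper bounds also hold for Lorden's mean delay under a weak mixing condition on the post-change source. The regime $\sigma>H/D$ contains the main theorem of \cite{malik}, with $\kappa=0$ (Corollary~\ref{cor:mb}). Our main concern is the rest of the curve \eqref{eq:beta}, including its jump at $\sigma=0$, and the role of memory. One retained bit is worth about $\gamma$ training symbols, and a surplus of either resource does not make up for a shortage of the other.

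Several ideas are borrowed. The test follows the negative selection scheme of Forrest et al.\ \cite{forrest}: generate strings, discard those seen in normal data, and watch for the rest. We generate the strings from a universal code, at all scales at once. The false alarm bound is a variant of Kac's recurrence lemma \cite{kac}. The closest precedent for our lower bounds is the work of Wyner and Ziv \cite{wz} (see also \cite{ziv}) on the memory and training needed for fixed-length classification.

\section{Preliminaries}
The alphabet $\X$ is finite and contains the symbols $0$ and $1$. Logarithms are to base 2, and $x_i^j$ stands for $x_i,\dots,x_j$. A \emph{source} $\mu$ is the law of a stationary $\X$-valued process indexed by the integers. We write $\mu(w)$ for the probability of a word $w$ and $H(\mu)$ for the entropy rate.

We fix a code whose length function $L$ satisfies Kraft's inequality $\sum_{w\in\X^\ell}2^{-L(w)}\le1$ for each $\ell$. We require that, for every ergodic $\mu$ and $Y\sim\mu$,
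\begin{equation}
\limsup_{\ell\to\infty}L(Y_1^\ell)/\ell\le H(\mu)\quad\text{a.s.}
\label{eq:univ}
\end{equation}
The Lempel--Ziv code \cite{lz} is an example. Let $V_\ell=\min\{k\ge1:Y_{k+1}^{k+\ell}=Y_1^\ell\}$. For ergodic $\mu$, the Shannon--McMillan--Breiman theorem and the recurrence theorem of Ornstein and Weiss \cite{ow,shields} state that, almost surely,
\begin{equation}
-\tfrac1\ell\log\mu(Y_1^\ell)\to H(\mu),\qquad \tfrac1\ell\log V_\ell\to H(\mu).
\label{eq:smb}
\end{equation}

For $0\le H\le\log|\X|$ and $0<D<\infty$, let $\mathcal P(H,D)$ be the set of pairs of sources $(\mu_0,\mu_1)$ such that $\mu_1$ is ergodic, $H(\mu_1)\le H$, and for every $\epsilon>0$,
\begin{equation}
\mu_1\{w\in\X^\ell:\mu_0(w)\le2^{-\ell(D-\epsilon)}\mu_1(w)\}\to1.
\label{eq:sep}
\end{equation}
For memoryless sources, \eqref{eq:sep} says that $D(\mu_1\|\mu_0)\ge D$.

The training sequence is $Z=X_{1-n_0}^0$, and monitoring starts at time 1. Under $\Pp_0$ the whole stream has law $\mu_0$. Under $\Pp_m$, $m\ge1$, it follows $\mu_0$ before time $m$, and $X_{m+i-1}=Y_i$ for $i\ge1$, where $Y\sim\mu_1$ is independent of the past.

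A \emph{test with budget $(n_0,R)$} may use an independent random seed $\omega$. It computes from $(\omega,Z)$ a summary $W$ of at most $R$ bits, where $R=\infty$ is allowed. It then stops at a time $T\ge1$ such that the event $\{T\le t\}$ is determined by $(\omega,W,X_1^t)$. We call the test \emph{valid} if, for every source $\mu_0$,
\begin{equation}
\Pp_0(T\le t)\le t/(2\gamma)\quad\text{for all }t\ge0.
\label{eq:valid}
\end{equation}
Summing $\Pp_0(T>t)$ over $t$ gives $\E_0T>\gamma$. Guarantees of the form \eqref{eq:valid} are also used in \cite{saha,bhatt}.

Throughout, $\gamma\to\infty$ through powers of two; other values can be rounded up. The budget is an arbitrary function of $\gamma$, and $\sigma\in[-\infty,\infty]$ is given by \eqref{eq:sigma}. Our almost sure statements come from bounds that are summable over $\gamma$. They therefore hold however the training sequences for different $\gamma$ are coupled, for instance as initial segments of one stream.

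The constraint $\E_0T>\gamma$ alone would allow no almost sure lower bound. A test that never stops with probability $1/\gamma$, and otherwise stops at once, has $\E_0T=\infty$ and eventually has delay one. See \cite{mei} for related cautions.

\subsection{Previous Work}
\textbf{Test 1} (Page \cite{page}) stops at the first $t$ with
\[
\max_{1\le k\le t}\big(\log\mu_1(X_k^t)-\log\mu_0(X_k^t)\big)\ge\log\gamma .
\]

\textbf{Test 2} (Jacob and Bansal \cite{jacob}) puts $-L$ in place of $\log\mu_1$ and subtracts a linear drift of slope $\lambda>0$.

\textbf{Test 3} (Malik and Bansal \cite{malik}) also replaces $\mu_0$ by the memoryless source with the letter frequencies of $Z$.

Let $\mathcal S_\gamma$ be the class of stopping times $S$ of $X_1,X_2,\dots$ with $\E_0S>\gamma$ for the given $\mu_0$. These may be designed with knowledge of both sources. Let $\bar\E_1$ denote Lorden's delay, recalled in Section~\ref{sec:perf}. The main theorem of \cite{malik} states that, for memoryless sources and $\kappa>0$, Test 3 with suitable parameters and $n_0\to\infty$ has $\E_0T\ge\gamma$ and
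\begin{equation}
\bar\E_1(T\mid Z)\sim(1+\kappa)\inf_{S\in\mathcal S_\gamma}\bar\E_1(S)\quad\text{a.s.}
\label{eq:mb}
\end{equation}
The value of $\lambda$ used there depends on both sources. The same holds for the Markov version of \eqref{eq:mb} in \cite{gulaguli}.

\section{The Watch-List Test}

\subsection{Use of the Training Sequence}
Put $J=(\log\gamma)^2$ and $N_j=4\gamma J^22^j$. We use all pairs of integers $(\ell,j)$ with
\[
1\le\ell\le J,\qquad 0\le j<J,\qquad 4J^22^j\le M.
\]
For these pairs $N_j\le n_0$. The \emph{list} $(\ell,j)$ consists of
\begin{itemize}
\item all words $w\in\X^\ell$ with $L(w)\le j$, and
\item $2^j$ words drawn independently from $\X^\ell$, using the seed, with probabilities proportional to $2^{-L(w)}$.
\end{itemize}
By Kraft's inequality, the list has at most $2^{j+1}$ entries, and each draw equals $w$ with probability at least $2^{-L(w)}$.

An entry of list $(\ell,j)$ \emph{survives} if it does not occur within the last $N_j$ training symbols. The summary $W$ has one bit per entry, recording whether it survives. There are at most $M/J\le R$ entries in all, so the budget is respected. The lists themselves occupy at most $M$ symbols. Once they are drawn, both training and monitoring can thus be done in one pass with $O(M)$ bits and a clock.

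\subsection{Test 4}
\textbf{Test 4}: Stop at the first $t$ for which $X_1^t$ contains a surviving word, or at $t=2\gamma$ if that comes first.

The cap at $2\gamma$ is needed only for the trivial upper bound when $\sigma\le0$. The following informal count explains \eqref{eq:beta}. A $\mu_1$-typical word of length $\ell$ has probability about $2^{-\ell H}$ under $\mu_1$ and at most about $2^{-\ell(H+D)}$ under $\mu_0$. We can afford to watch $M$ such words when $M2^{-\ell(H+D)}=1/\gamma$. After the change, one of them appears in about $2^{\ell H}/M=\gamma^\beta$ steps.

\subsection{Behaviour Under the Pre-Change Source}
\begin{lemma}\label{lem:valid}
For every source $\mu_0$, word $w$ and integers $t,N\ge1$,
\begin{equation}
\Pp_0(w\text{ occurs in }X_1^t\text{ but not in }X_{1-N}^0)\le t/N.
\label{eq:kac}
\end{equation}
Consequently, Test 4 is valid for every value of the seed.
\end{lemma}
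\begin{proof}
Mark a time $u$ if $w$ occurs in $X_{u+1}^{u+t}$ but not in $X_{u-N+1}^u$. Two marked times $u<u'$ cannot satisfy $t\le u'-u<N$, since then $[u+1,u+t]\subset[u'-N+1,u']$. So any $N$ consecutive times include at most $t$ marked ones. By stationarity, time $0$ is marked with probability at most $t/N$.

For $t<2\gamma$, a union bound over the entries of the at most $J^2$ lists gives
\[
\Pp_0(T\le t)\le\sum_{\ell,j}2^{j+1}t/N_j\le t/(2\gamma).
\]
For $t\ge2\gamma$ there is nothing to prove.
\end{proof}

\subsection{Behaviour Under the Post-Change Source}
In this subsection $(\mu_0,\mu_1)\in\mathcal P(H,D)$ with $H=H(\mu_1)$, and $\sigma>0$.

\begin{lemma}\label{lem:absent}
Let $0<a<\sigma$, $s(H+D)>1+a$ and $\epsilon>0$. Put $j=\lfloor a\log\gamma\rfloor$ and $\ell=\lceil s\log\gamma\rceil$. Then list $(\ell,j)$ is in use for all large $\gamma$. Let $G$ be the set of $w\in\X^\ell$ that have $L(w)\le\ell(H+\epsilon)$ and do not occur in the last $N_j$ training symbols. Then $\mu_1(G)\to1$ a.s.
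\end{lemma}
\begin{proof}
The first claim holds because $4J^22^j=\gamma^{a+o(1)}$ and $\ell,j=O(\log\gamma)$. Decreasing $\epsilon$ only shrinks $G$, so assume $s(H+D-2\epsilon)>1+a$. Let $G_0$ be the set of $w\in\X^\ell$ with
\[
L(w)\le\ell(H+\epsilon),\qquad \mu_0(w)\le2^{-\ell(H+D-2\epsilon)}.
\]
By \eqref{eq:univ}, \eqref{eq:smb} and \eqref{eq:sep}, $\mu_1(G_0)\to1$. A word $w$ occurs in the last $N_j$ training symbols with probability at most $N_j\mu_0(w)$. Hence
\[
\E_0\,\mu_1(G_0\setminus G)\le\gamma^{1+a-s(H+D-2\epsilon)+o(1)}.
\]
This is summable over powers of two, so $\mu_1(G_0\setminus G)\to0$ a.s.
\end{proof}

Let $A_d$ be the set of strings in $\X^d$ that contain a surviving word. It depends on $(\omega,Z)$, and $\mu_1(A_d)$ is nondecreasing in $d$.

\begin{theorem}\label{th:post}
We have $\mu_1(A_d)\to1$ a.s.\ in each of the following cases:
\begin{enumerate}
\item[(a)] $\sigma>H/D$ and $d=\lceil s\log\gamma\rceil$ with $s>1/D$;
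\item[(b)] $0<\sigma\le H/D$ and $d=\lceil\gamma^b\rceil$ with $b>\beta$.
\end{enumerate}
In case (a) the random entries of the lists are not needed.
\end{theorem}
\begin{proof}
(a) We may decrease $s$ so that $sH<\sigma$. Since $sD>1$, there are $a$ and $\epsilon>0$ with
\[
s(H+\epsilon)<a<\min\{\sigma,\ s(H+D)-1\}.
\]
Apply Lemma~\ref{lem:absent}. For large $\gamma$ every $w\in G$ has $L(w)\le j$, so it is listed and survives. Thus $G\subset A_d$.

(b) Choose $a\in(0,\sigma)$ and $s>(1+a)/(H+D)$ with $sH-a<b$. This is possible because $(1+\sigma)H/(H+D)-\sigma=\beta$. Note that $sH-a>0$. Next choose $b'$ and $\epsilon>0$ with
\begin{equation}
s(H+\epsilon)-a<b'<\min\{b,sH\}.
\label{eq:bprime}
\end{equation}
Let $j,\ell,G$ be as in Lemma~\ref{lem:absent}, and put $h=\lceil\gamma^{b'}\rceil$. For large $\gamma$ we have $h+\ell-1\le d$. Call $y\in\X^d$ \emph{rich} if it contains at least $h/2$ distinct words of $G$.

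We first show that $Y_1^d$ is usually rich. Fix $Z$, and call $i\in[1,h]$ bad if $Y_i^{i+\ell-1}$ is not in $G$, or if it starts again at some position in $[i+1,i+h]$. The words at the other positions of $[1,h]$ are distinct members of $G$. By stationarity and Markov's inequality,
\[
\mu_1(\text{not rich})\le2\big(1-\mu_1(G)+\mu_1(V_\ell\le h)\big).
\]
This tends to zero a.s., by Lemma~\ref{lem:absent}, \eqref{eq:smb} and $b'<sH$.

Now fix $Z$ and a rich string $y$. If one of the $2^j$ draws for list $(\ell,j)$ is a word of $G$ contained in $y$, then $y\in A_d$. The draws are independent of $Z$, so
\[
\Pp(y\notin A_d\mid Z)\le\exp\big(-2^{j-1}h\,2^{-\ell(H+\epsilon)}\big).
\]
By \eqref{eq:bprime}, this is at most $\exp(-\gamma^{c})$ for some $c>0$ and all large $\gamma$. The expected $\mu_1$-measure of the rich strings outside $A_d$ is therefore summable over $\gamma$, and that measure tends to zero a.s.
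\end{proof}

\begin{remark}
When $R=\infty$, case (b) can also be achieved without a seed. For $1\le\ell\le J$ and $0\le i,j<J$ with $2\gamma J^32^j\le n_0$, list all $w\in\X^\ell$ with $L(w)\le i+j$. Discard those occurring in the last $2\gamma J^32^j$ training symbols, and stop once $2^i$ distinct survivors of this list have occurred. By \eqref{eq:kac} and Markov's inequality, each list causes a false alarm by time $t$ with probability at most $t/(2\gamma J^3)$, so the test is valid. For $i=\lfloor\log(h/2)\rfloor$ and large $\gamma$, \eqref{eq:bprime} gives $i+j\ge\ell(H+\epsilon)$. Every rich string then forces a stop. The extra factor in the look-back length does not affect Lemma~\ref{lem:absent}.
\end{remark}

\section{Performance Bounds}\label{sec:perf}
As in \cite{malik}, we measure delay conditionally on what is fixed before monitoring begins. Lorden's delay \cite{lorden} is then
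\[
\bar\E_1(T\mid\omega,Z)=\sup_{m,x}\E_m\big[(T-m+1)^+\mid\omega,Z,X_1^{m-1}=x\big],
\]
where $m\ge1$ and $x\in\X^{m-1}$ satisfies $\mu_0(Zx)>0$. For $0<\delta<1$, its quantile version $\Delta_\delta$ is the least integer $d\ge0$ such that
\[
\Pp_m(T-m+1>d\mid\omega,Z,X_1^{m-1}=x)\le\delta
\]
for all such $m$ and $x$. Clearly $\bar\E_1(T\mid\omega,Z)\ge\delta\Delta_\delta$.

For upper bounds on the mean we assume that there are $c_0<\infty$ and $\phi(g)\to0$ with
\begin{equation}
\mu_1(F\mid E)\le c_0\,\mu_1(F)+\phi(g)
\label{eq:mix}
\end{equation}
whenever $E$ depends on $(Y_i)_{i\le0}$, $\mu_1(E)>0$, and $F$ depends on $(Y_i)_{i>g}$. Every $\phi$-mixing source satisfies \eqref{eq:mix}. So does every finite-state hidden Markov source, with $\phi=0$ and $1/c_0$ the least positive stationary probability of a state.

\begin{lemma}\label{lem:delay}
Fix $(\omega,Z)$. Let $A\subset\X^d$ be such that $T\le t$ whenever $t\ge d$ and $X_{t-d+1}^t\in A$. If $d\to\infty$ and $\mu_1(A)\to1$, then eventually $\Delta_\delta\le d$. Under \eqref{eq:mix}, also $\bar\E_1(T\mid\omega,Z)\le(1+o(1))d$.
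\end{lemma}
\begin{proof}
Whatever the past, the delay is at most $d$ when $Y_1^d\in A$. This proves the first claim. For the second, examine successive blocks of $Y$ of length $d$, separated by gaps of length $g=\lceil\sqrt d\rceil$. By \eqref{eq:mix}, the first $k$ blocks all miss $A$ with probability at most $\alpha^k$, where $\alpha=c_0(1-\mu_1(A))+\phi(g)\to0$. The mean delay is at most $(d+g)/(1-\alpha)$.
\end{proof}

The next lemma is the change-of-measure bound of Lai \cite{lai}, adapted to the conditioning on $(\omega,Z)$. It concerns pairs for which
\begin{gather}
\tfrac1\ell\log\frac{\mu_1(Y_1^\ell)}{\mu_0(Y_1^\ell)}\to D\in(0,\infty)\ \text{ in probability},
\label{eq:lim}\\
\mu_0(uv)\ge2^{-\psi(|v|)}\mu_0(u)\mu_0(v)\ \text{ for all words }u,v,
\label{eq:dec}
\end{gather}
where $0\le\psi(\ell)=o(\ell)$. Condition \eqref{eq:dec} is a form of lower decoupling \cite{cdjr}. It holds with bounded $\psi$ for memoryless sources, and for finite-order Markov and hidden Markov sources with positive transition probabilities.

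\begin{lemma}\label{lem:lai}
Assume \eqref{eq:lim} and \eqref{eq:dec}. For any valid tests, $\Delta_\delta$ and $\bar\E_1(T\mid\omega,Z)$ are a.s.\ at least $(1-o(1))\log\gamma/D$. The same bound holds for $\inf_{S\in\mathcal S_\gamma}\bar\E_1(S)$.
\end{lemma}
\begin{proof}
Fix $0<\epsilon<1$, the seed, and a possibly empty training string $z$ with $\E_0(T\mid z)\ge g$. Put $\ell=\lfloor(1-\epsilon)\log g/D\rfloor$. There is a string $x$ with $\mu_0(zx)>0$ after which the test has not stopped, and after which it stops within $\ell$ steps with conditional $\Pp_0$-probability at most $2\ell/g$. Otherwise a geometric bound would give $\E_0(T\mid z)\le g/2$.

Let $A\subset\X^\ell$ be the set of continuations of $x$ that cause a stop. By \eqref{eq:dec}, $\mu_0(A)\le2^{\psi(\ell)+1}\ell/g$. By \eqref{eq:lim},
\[
\mu_1(A)\le o(1)+2^{\ell D(1+\epsilon)}\mu_0(A)\to0
\]
as $g\to\infty$, uniformly in $T$ and $z$. A change right after $x$ thus has delay greater than $\ell$ with probability $1-o(1)$.

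For $\mathcal S_\gamma$, take $g=\gamma$. For a valid test, Markov's inequality shows that $\Pp_0(T\le\gamma^{1-\epsilon}\mid\omega,Z)>1/2$ has probability at most $\gamma^{-\epsilon}$. So a.s.\ we may take $g=\gamma^{1-\epsilon}/2$ for all large $\gamma$. Finally let $\epsilon\to0$.
\end{proof}

For the polynomial lower bounds we build a pre-change source with rare bursts that resemble a change. Let $p$ be a strictly positive distribution on $\X$, and write $p(v)$ for the product probability of a word $v$. For each \emph{level} $j\ge1$, take a length $B_j$, a rate $\rho_j\in(0,1)$, and a codebook of $K_j$ words of length $B_j$. Assume that $B_j$ is nondecreasing and $\sum_j\rho_jB_j\le1$.

Independently at each time $t$, draw a background symbol from $p$. Independently for each $t$ and $j$, start a burst of level $j$ with probability $\rho_j$ and give it a uniform label in $\{1,\dots,K_j\}$. The burst writes the codeword with that label on $[t,t+B_j-1]$. Almost surely each time is covered by finitely many bursts. The highest level prevails, and within a level the earliest start prevails. Uncovered times show the background. The resulting \emph{burst source} $\mu_0$ is a stationary coding of an i.i.d.\ process, so it is ergodic.

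Let $O_j(v)$ be the total number of occurrences of $v$ in the $K_j$ codewords of level $j$. For $Y\sim\mu_1$, put
\[
F_j(v)=\frac{\rho_jO_j(v)}{K_j\,p(v)},\qquad \Phi_j=\sum_{k\ge1}\E\log\big(1+F_j(Y_1^k)\big).
\]
Note that $F_j(v)\le\rho_jB_j/p(v)$.

\begin{lemma}\label{lem:sep}
For a burst source $\mu_0$ and any ergodic $\mu_1$,
\[
\limsup_{\ell\to\infty}\frac1\ell\log\frac{\mu_0(Y_1^\ell)}{p(Y_1^\ell)}\le\sum_j\Phi_j\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
A burst is overwritten only by bursts at least as long, and each of these removes a prefix or a suffix of it. Its visible part is therefore an interval. So $[1,\ell]$ splits into background positions and disjoint intervals that show pieces of distinct bursts.

Fix $y\in\X^\ell$ and a family of disjoint intervals. Specify for each interval $I$ the level, start and label of a burst that agrees with $y_I$. These bursts are all present with probability equal to the product of the factors $\rho_j/K_j$. Independently, the background matches $y$ off the intervals with probability $p(y)/\prod_Ip(y_I)$. There are at most $O_j(y_I)$ choices of level $j$ for $I$. A union bound gives
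\[
\frac{\mu_0(y)}{p(y)}\le\sum_{\text{families}}\prod_I\sum_jF_j(y_I)\le\prod_{I\subset[1,\ell]}\prod_j\big(1+F_j(y_I)\big),
\]
where the last product is over all nonempty intervals. Hence
\[
\log\frac{\mu_0(Y_1^\ell)}{p(Y_1^\ell)}\le\sum_{t=1}^\ell\sum_{j,k}\log\big(1+F_j(Y_t^{t+k-1})\big),
\]
and the ergodic theorem completes the proof.
\end{proof}

We now choose the pair of sources at random. Fix $0<b<1$ and powers of two $\gamma_1<\gamma_2<\cdots$. With $J$, $M$ and $n_0$ evaluated at $\gamma=\gamma_j$, set
\begin{equation}
B_j=\lceil\gamma^b\rceil,\quad\rho_j=J/\gamma,\quad K_j=\lceil(1+M)J^2\rceil.
\label{eq:param}
\end{equation}
The source $\mu_1$ is either fixed, or determined by a random sequence $\xi=(\xi_1,\xi_2,\dots)$. Let $Q_j$ be the conditional law of $Y_1^{B_j}$ given $\xi_1^{j-1}$. For fixed $\mu_1$ this is simply the law of $Y_1^{B_j}$. Given $\xi$ and $Y$, draw all codewords independently, those of level $j$ from $Q_j$.

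Let $I_j=[1,2B_j]$ if $\mu_1$ is fixed, and $I_j=[1-n_0,2B_j]$ otherwise. Put
\[
\eta_j=2\rho_jB_j+\sum_{i>j}\rho_i(|I_j|+B_i).
\]
We write $\tilde\Pp_m$ for $\Pp_m$ averaged over $\xi$ and the codebooks.

\begin{lemma}\label{lem:hide}
Let $T$ be a valid test with budget $(n_0,R)$ at $\gamma=\gamma_j$, and let $\eta_j\le1/2$. Then for some $m\in[1,B_j]$,
\[
\tilde\Pp_m(T<m+B_j)\le3/J+\eta_j.
\]
\end{lemma}
\begin{proof}
We drop the index $j$ from $B,\rho,K,\eta$. For $1\le m\le B$, let $E_m'$ be the event that no level-$j$ burst starts in $[1-B,m-1]$ and no burst of a higher level meets $I_j$. Its probability is at least $1-\eta$. Let $E_m$ be the event that $E_m'$ holds and a level-$j$ burst starts at $m$. The events $E_m$ are disjoint, and each has probability at least $\rho/2$. Validity gives $\tilde\Pp_0(T\le2B)\le B/\gamma$. So for some $m$,
\begin{equation}
\tilde\Pp_0(T<m+B\mid E_m)\le\frac2{\rho\gamma}=\frac2J.
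\label{eq:burst}
\end{equation}
Let $C_1,\dots,C_K$ be the level-$j$ codewords and $U$ the label of the burst at $m$. On $E_m$ we have $X_m^{m+B-1}=C_U$. We show that replacing $C_U$ by $Y_1^B$ changes the probability in \eqref{eq:burst} by at most $1/J$.

On $E_m$, condition on the seed, the background, all burst starts, all labels other than $U$, the variables $\xi_1^{j-1}$, and the codebooks of lower levels. If $\mu_1$ is fixed, condition also on the codebooks of higher levels. If it is not, those codebooks do not affect $X_{1-n_0}^{2B}$ on $E_m$. In both cases $X_1^{m-1}$ is now fixed, and $W$ is a function of $C_1,\dots,C_K$. Moreover $C_1,\dots,C_K,Y_1^B$ are i.i.d.\ with law $Q_j$, and $U$ is uniform and independent of them. It suffices to bound the mean of the total variation distance $\tau$ between the conditional laws of $(W,C_U)$ and $(W,Y_1^B)$.

Suppose $M=n_0/\gamma$. Let $k$ be the number of level-$j$ bursts that meet the training interval. If $u$ is not the label of one of them, then $C_u$ is independent of $W$. Thus $\tau\le k/K$, whose mean is at most $\rho(n_0+B)/K\le1/J$.

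Suppose $M=R$. We use the standard information argument for random access codes \cite{nayak}. The codewords are independent, so
\[
\sum_{u=1}^KI(W;C_u)\le I(W;C_1,\dots,C_K)\le R.
\]
By Pinsker's inequality and concavity,
\[
\tau\le\frac1K\sum_{u=1}^K\sqrt{I(W;C_u)}\le\sqrt{R/K}\le1/J.
\]

Hence, given $E_m$, the test run on $X_1^{m-1}Y_1^B$ stops before $m+B$ with probability at most $3/J$. Neither this event nor $E_m'$ involves the level-$j$ start at time $m$, so the same bound holds given $E_m'$. Removing that conditioning costs at most $\eta$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix $0\le H\le\log|\X|$, $0<D<\infty$, $0<\delta<1$ and any budget. Let $\sigma$ and $\beta$ be given by \eqref{eq:sigma} and \eqref{eq:beta}.
\begin{enumerate}
\item[(a)] Test 4 is valid. For every pair in $\mathcal P(H,D)$, a.s.,
\[
\Delta_\delta\le\gamma^{\beta+o(1)},
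\]
and $\Delta_\delta\le(1+o(1))\log\gamma/D$ if $\sigma>H/D$. Under \eqref{eq:mix}, the same bounds hold for $\bar\E_1(T\mid\omega,Z)$.
\item[(b)] Take any valid tests with this budget, and let $0<b<\beta$. There are a pair of ergodic sources in $\mathcal P(H,D)$, a sequence $\gamma_j\to\infty$ and change points $m_j$ such that
\begin{equation}
\Pp_{m_j}(T<m_j+\gamma_j^b)\to0.
\label{eq:conv}
\end{equation}
Along this sequence, $\Delta_\delta>\gamma^b$ and $\bar\E_1(T\mid\omega,Z)\ge\gamma^b/2$ with probability tending to one.
\item[(c)] There is a memoryless pair in $\mathcal P(H,D)$ for which all valid tests have both delays at least $(1-o(1))\log\gamma/D$ a.s.
\end{enumerate}
If $\sigma>0$, then $\mu_1$ in (b) may be any prescribed memoryless source of entropy $H$. If moreover $\log M/\log\gamma$ converges, then $(\gamma_j)$ may be taken to include all large powers of two.
\end{theorem}
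\begin{proof}
(a) Validity is Lemma~\ref{lem:valid}. For $\sigma\le0$, use $T\le2\gamma$. For $\sigma>0$, the exponent $\beta$ is nondecreasing in $H$, so we may assume $H=H(\mu_1)$. Combine Theorem~\ref{th:post} with Lemma~\ref{lem:delay}, and let $s\downarrow1/D$ or $b\downarrow\beta$ along a sequence.

(c) Take a distribution $q$ of entropy $H$. As $p$ ranges over the strictly positive distributions, $D(q\|p)$ is continuous, with infimum $0$ and supremum $\infty$. Choose $p$ with $D(q\|p)=D$ and apply Lemma~\ref{lem:lai}.

(b) Take the $\gamma_j$ from a sequence along which $\log M/\log\gamma\to\sigma$. Along it, \eqref{eq:param} gives
\[
\rho_jB_j=\gamma^{b-1+o(1)},\qquad K_j=\gamma^{\max\{\sigma,0\}+o(1)}.
\]
In each of two cases we shall arrange that $\eta_j\le1/2$, that $\sum_j\eta_j<\infty$, and that the random pair lies in $\mathcal P(H,D)$ with positive probability.

This suffices. Indeed, $1/J$ is summable over powers of two, so the bounds of Lemma~\ref{lem:hide} are summable. Thus \eqref{eq:conv} holds for almost every random pair, and hence for one in $\mathcal P(H,D)$. The statements about delay follow from
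\[
(1-\delta)\,\Pp_0(\Delta_\delta\le\gamma^b)\le\Pp_m(T<m+\gamma^b)
\]
and $\bar\E_1(T\mid\omega,Z)\ge\Delta_{1/2}/2$.

\emph{Case 1: $0<\sigma<H/D$.} Let $\mu_1$ be memoryless with letter distribution $q$ of entropy $H$. The inequality $b<\beta$ is equivalent to $(\sigma+b)/H<(1-b)/D$. So there are $D'>D$, $\epsilon\in(0,H)$ and $s$ with
\begin{equation}
\frac{\sigma+b}{H-\epsilon}<s<\frac{1-b}{D'+\epsilon}.
\label{eq:s}
\end{equation}
Choose $p$ with $D(q\|p)=D'$. We bound the mean of $\Phi_j$ over the codebook, which here is independent of $Y$. Write $r=s\log\gamma_j$, and let $c_1,c_2,c_3$ denote positive constants independent of $j$. For $v\in\X^k$ we have $\log(1+F_j(v))\le c_1k$ and $\E O_j(v)\le K_jB_jq(v)$.

Let $k\le r$. By Hoeffding's inequality, $q(Y_1^k)/p(Y_1^k)\le2^{r(D'+\epsilon)}$ outside an event of probability at most $2^{-c_2r}$. Using $\log(1+F)\le2F$ off that event,
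\[
\E\log(1+F_j(Y_1^k))\le2\rho_jB_j2^{r(D'+\epsilon)}+c_1r2^{-c_2r}.
\]

Let $k>r$. Again by Hoeffding's inequality, $q(Y_1^k)\le2^{-k(H-\epsilon)}$ outside an event of probability at most $2^{-c_2k}$. Since $F_j(v)=0$ unless $O_j(v)\ge1$,
\[
\E\log(1+F_j(Y_1^k))\le c_1k\big(K_jB_j2^{-k(H-\epsilon)}+2^{-c_2k}\big).
\]

Summing over $k$ and using \eqref{eq:s}, we get $\E\Phi_j\le\gamma_j^{-c_3}$ for large $\gamma_j$. Also $\eta_j\le3\sum_{i\ge j}\rho_iB_i\le\gamma_j^{b-1+o(1)}$. After discarding finitely many $\gamma_j$, we therefore have $\sum_j\rho_jB_j\le1$, $\sum_j\eta_j\le1/2$ and $\sum_j\E\Phi_j\le(D'-D)/2$. With probability at least $1/2$ the codebooks satisfy $\sum_j\Phi_j\le D'-D$. For such codebooks, Lemma~\ref{lem:sep} and the law of large numbers give
\begin{equation}
\liminf_{\ell\to\infty}\frac1\ell\log\frac{\mu_1(Y_1^\ell)}{\mu_0(Y_1^\ell)}\ge D\quad\text{a.s.},
\label{eq:sepas}
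\end{equation}
which implies \eqref{eq:sep}.

\emph{Case 2: $\sigma\le0$.} Here $\mu_1$ is a random source of Toeplitz type \cite{jk}. Let $\Pi_0=2$ and $\Pi_j=h_j\Pi_{j-1}$, with integers $h_j\ge2$ chosen below. For $j\ge1$, let $\xi_j$ assign independent fair bits to the $h_j-1$ nonzero residues modulo $\Pi_j$ that are multiples of $\Pi_{j-1}$. The $\xi_j$ are independent.

Given $\xi$, draw phases $\theta_j$, $j\ge0$, uniform modulo $\Pi_j$ and with $\theta_{j+1}\equiv\theta_j\pmod{\Pi_j}$. For a time $t$, let $j$ be the least index with $t+\theta_j\not\equiv0\pmod{\Pi_j}$; it exists a.s. Put $Y_t=1$ if $j=0$, and $Y_t=\xi_j(t+\theta_j\bmod\Pi_j)$ otherwise. For each $\xi$ this process is a factor of an odometer, which is an ergodic rotation of a compact group. So $\mu_1$ is ergodic and $H(\mu_1)=0\le H$.

Choose $p$ with $p(1)=2^{-2(D+1)}$, and let $p_*=\min_xp(x)>0$. Every second symbol of $Y$ is $1$, so \eqref{eq:smb} gives
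\begin{equation}
\liminf_{\ell\to\infty}\frac1\ell\log\frac{\mu_1(Y_1^\ell)}{p(Y_1^\ell)}\ge D+1\quad\text{a.s.}
\label{eq:toep}
\end{equation}

A window of $Y$ of length $\Pi_j$ shows all $h_j-1$ bits of $\xi_j$, in positions determined by one of $\Pi_j$ phases. Say that level $j$ \emph{fails} if some window of length $\Pi_j$ in a level-$j$ codeword shows these bits in the positions of some phase. Each codeword is binary and has period $\Pi_j$ outside one residue class. It thus has at most $2\Pi_j$ distinct windows of length $\Pi_j$. The level-$j$ codebook is independent of $\xi_j$. Hence level $j$ fails with probability at most
\begin{equation}
K_j\cdot2\Pi_j\cdot\Pi_j\cdot2^{-(h_j-1)}=4K_j\Pi_{j-1}^2h_j^22^{-h_j}.
\label{eq:fail}
\end{equation}
If it does not fail, then $F_j(Y_1^k)=0$ for $k\ge\Pi_j$, and so
\begin{equation}
\Phi_j\le2\Pi_j\,\rho_jB_j\,p_*^{-\Pi_j}.
\label{eq:phi}
\end{equation}

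We choose the parameters inductively. Given the earlier levels and $\gamma_j$, let $h_j\ge2$ be the least integer that makes \eqref{eq:fail} at most $2^{-j-1}$. As $\gamma_j\to\infty$ we have $\log K_j=o(\log\gamma_j)$, so $\Pi_j=o(\log\gamma_j)$. The right side of \eqref{eq:phi} is then $\gamma_j^{b-1+o(1)}$. Take $\gamma_j$ so large that it is at most $2^{-j}$, that $\rho_jB_j\le2^{-j-2}$, and that $\rho_j(|I_i|+B_j)\le2^{-j-1}$ for all $i<j$. These choices give $\eta_j\le2^{-j}$.

With probability at least $1/2$ no level fails, and then $\sum_j\Phi_j\le1$. Lemma~\ref{lem:sep} and \eqref{eq:toep} yield \eqref{eq:sepas}, so the pair lies in $\mathcal P(H,D)$.
\end{proof}

At the upper end of the budget range we obtain \eqref{eq:mb} with $\kappa=0$, for sources with memory, and with no parameter that depends on the sources.

\begin{corollary}\label{cor:mb}
Let $\mu_1$ be ergodic and assume \eqref{eq:mix}, \eqref{eq:lim} and \eqref{eq:dec}. Let $\sigma>H(\mu_1)/D$; the budget $n_0=\gamma^{\log\gamma}$, $R=\infty$ serves all pairs. Then Test 4, even without its random entries, has $\E_0T>\gamma$ and
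\[
\bar\E_1(T\mid\omega,Z)\sim\inf_{S\in\mathcal S_\gamma}\bar\E_1(S)\sim\frac{\log\gamma}D\quad\text{a.s.}
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:lai} gives both lower bounds. Theorem~\ref{th:post}(a) and Lemma~\ref{lem:delay} give the upper bound for $T$. To bound the infimum, take $s>1/D$ and $\ell=\lceil s\log\gamma\rceil$. Let $S$ stop at the first occurrence of a word of $A=\{w\in\X^\ell:\mu_1(w)\ge2\gamma\mu_0(w)\}$. Since $\mu_0(A)\le1/(2\gamma)$, a union bound gives $\Pp_0(S\le t)\le t/(2\gamma)$, so $S\in\mathcal S_\gamma$. By \eqref{eq:lim}, $\mu_1(A)\to1$. Apply Lemma~\ref{lem:delay} and let $s\downarrow1/D$.
\end{proof}

\section{Conclusion and Future Work}
We determined the minimax delay exponent for detecting a change from an unknown stationary source, for every training length and memory size. The exponent depends on the budget only through $\min\{R,n_0/\gamma\}$. A test that retains only $\gamma^{o(1)}$ bits has the same worst-case exponent as a timer, however long it trains. Beyond that point the exponent drops to $H/(H+D)$, and it then falls linearly to zero. On this linear part, knowing the post-change source would not improve the exponent.

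The lower bounds concern tests whose false alarms are controlled for all stationary sources. Tests that may assume a memoryless or Markov model, as in \cite{malik,gulaguli}, need far smaller budgets. We have not determined the lower-order factors in the polynomial regime, or the exact delay at $\sigma=H/D$. We also do not know whether a test without a seed can attain \eqref{eq:beta} when memory is the scarcer resource.

\end{document}
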